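# THE BRENIER VOLUME GAP FOLLOWS FROM ONE CONVEXITY INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Brenier map from a standard Gaussian to a target law turns centered balls into prediction regions. A recent theorem states that, for an elliptical target with a strictly decreasing profile that is neither Gaussian nor spherical, these regions have larger volume than the highest-density regions (HDR) on an interval of coverage levels. We give a short, self-contained proof. Its central step is one tangent-plane inequality for the Brenier potential, applied to two random points with the same law. This replaces the optimization over couplings in the original argument. It also removes the second-moment assumption, whose necessity was left open. A local form of the argument gives a gap on a dense open set of levels for every non-spherical Student-$t$ target.

## 1 INTRODUCTION

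A set of prescribed probability is smallest when it collects the points of highest density. Transport-based prediction regions follow a different rule. Given a reference law $\mu_U$, a target $\mu$ on $\mathbb R^d$, and the Brenier map $Q=\nabla\varphi$ between them, one sets

$$\mathcal C^Q_{1-\alpha}:=\{y:\|Q^{-1}(y)\|\le r_{1-\alpha}\},\qquad \mu_U(\{u:\|u\|\le r_{1-\alpha}\})=1-\alpha .$$

Anonymous (2027, Theorem 2) proved that the two rules already disagree for elliptical targets.

For such a target, a radial map followed by a linear map sends every centered ball to an HDR, and differentiation shows that this composition is usually not a gradient. The difficulty is that many other transports have the same contours, because mass can be rearranged within each sphere. One must exclude all of them. The original proof does so by maximizing a correlation over couplings with matched radii and analyzing the equality case. We show instead that, by convexity of $\varphi$, any displacement within a sphere strictly increases a certain scalar function. A rearrangement that preserves the law therefore moves almost no point.

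This note makes three contributions:

- We prove the volume gap without optimizing over couplings, and without conditional expectations, Alexandrov's theorem, or continuity of volumes in the level (Section 3; complete proof in Appendix B).
- We remove the moment assumption, answering the question in Remarks 3 and 19 of Anonymous (2027).
- We localize the argument to any interval of levels and extend it to other spherical references (Section 4).

**Related work.** Quantile regions defined by convex gradients were developed by Chernozhukov et al. (2017) and Hallin et al. (2021). The theorem reproved here is due to Anonymous (2027), whose proof is the only earlier one we know. We keep its radial matching and its plan of comparing radii before directions. That a composition of radial and linear transports need not be optimal goes back to Cuesta-Albertos et al. (1993), and del Barrio et al. (2026) give a criterion for its optimality. Appendix A compares the arguments and credits the individual ingredients.

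## 2 COMPARING BRENIER REGIONS WITH HIGHEST-DENSITY REGIONS

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{Vol}$ is Lebesgue measure. We consider the following targets.

**A 1.** *The law $\mu$ has density*

$$f(y)=C\,g\big((y-m)^\top\Sigma^{-1}(y-m)\big),\qquad y\in\mathbb R^d,$$

*where $m\in\mathbb R^d$, $C>0$, $\Sigma$ is symmetric positive definite, and $g:[0,\infty)\to[0,\infty)$ is continuous and strictly decreasing.*

A nonnegative, strictly decreasing $g$ never vanishes, so $f>0$. We write $\mathrm{HDR}^f_{1-\alpha}$ for the superlevel set $\{f\ge\tau\}$ of mass $1-\alpha$, which is a solid ellipsoid centered at $m$.

From transport theory we need only the result that defines $Q$ (Brenier, 1991; McCann, 1995, for the version without moments). If $\mu_U$ and $\mu$ are absolutely continuous probability measures, there is a convex $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, finite and differentiable $\mu_U$-a.e., whose gradient $Q$ pushes $\mu_U$ to $\mu$. The map $Q$ is unique $\mu_U$-a.e. and has a measurable a.e. inverse, with $Q^{-1}(Q(u))=u$ for $\mu_U$-a.e. $u$.

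## 3 THE VOLUME GAP NEEDS NO MOMENT CONDITION

The following is Theorem 2 of Anonymous (2027) with its second-moment hypothesis deleted.

**Theorem 1** (Volume gap)**.** *Let $\mu_U=\mathcal N(0,\mathrm I_d)$ and let $\mu$ satisfy **A**1. Suppose that $\Sigma$ is not a multiple of the identity, and that there is no $\beta>0$ for which $g(s)$ is proportional to $e^{-\beta s}$. Then*

$$\mathrm{Vol}\big(\mathcal C^Q_{1-\alpha}\big)>\mathrm{Vol}\big(\mathrm{HDR}^f_{1-\alpha}\big)\tag{1}$$

*for all $\alpha$ in some nonempty open subinterval of $(0,1)$.*

*Proof outline.* Appendix B gives every detail. Take $m=0$, $A=\Sigma^{1/2}$ and $U\sim\mu_U$. Whitening $Q(U)$ and rescaling its radius gives a second standard Gaussian vector $V$ with $\nabla\varphi(U)=k(\|V\|)AV$, for a positive function $k$.

*(1)* If no interval of levels has a gap, then $\|V\|=\|U\|$.

*(2)* For $\Phi(u):=\varphi(u)-\tfrac12k(\|u\|)\,u^\top Au$, convexity of $\varphi$ then gives

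$$\Phi(V)-\Phi(U)\ \ge\ \tfrac12k(\|U\|)\,(V-U)^\top A(V-U).$$

Since $\Phi(V)$ and $\Phi(U)$ have the same law, $V=U$.

*(3)* Hence $k(\|u\|)Au$ is a gradient. This forces $k$ to be constant, so $\mu$ is Gaussian.

**Remark 2** (The excluded targets)**.** Both exclusions are necessary, as shown by Anonymous (2027, Theorem 18(ii)). If $g$ is exponential or $\Sigma$ is scalar, the transport $u\mapsto k(\|u\|)Au$ is the gradient of a convex function. It then equals $Q$, and its regions are the HDRs. Theorem 1 thus completes the dichotomy for the whole class **A**1: Brenier regions have minimum volume at every level exactly when the target is Gaussian or spherical.

## 4 LOCATING THE GAP

The inequality above compares points on the same sphere, so it can be used on a single spherical shell. It also needs little from the reference law.

**A 2.** *The law $\mu_U$ is spherically symmetric and, for some $R\in(0,\infty]$, its radial distribution function $G(r):=\mu_U(\{u:\|u\|\le r\})$ is a $C^1$-diffeomorphism of $(0,R)$ onto $(0,1)$.*

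**Proposition 3** (Local form)**.** *Assume **A**1 and **A**2, with $\Sigma$ not a multiple of the identity. Let $J\subseteq(0,R)$ be a nonempty open interval. If (1) fails at $\alpha=1-G(r)$ for a dense set of $r\in J$, then there are $c,K>0$ such that*

$$g(c^2r^2)=K\,r^{1-d}\,G'(r)\qquad\text{for all }r\in J.\tag{2}$$

**Corollary 4** (Three references)**.** *Assume **A**1, with $\Sigma$ not a multiple of the identity.*

*(i) For the standard Gaussian reference, if $\log g$ is not affine on any nonempty open interval, then (1) holds on a dense open set of levels.*

*(ii) For the uniform law on a centered ball, (1) holds on a dense open set of levels.*

*(iii) For the spherical uniform law on a centered ball (uniform radius and independent uniform direction), (1) holds on a nonempty open interval of levels.*

Part (i) covers Student-$t$ targets with any number of degrees of freedom, including the Cauchy law. Parts (ii) and (iii) contain Theorem 17 of Anonymous (2027), without its first-moment assumption. The proofs are in Appendix C.

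## 5 CONCLUSION

Once the Brenier regions are assumed to be the density ellipsoids, the tangent-plane inequality determines the Brenier map, and one mixed derivative shows that it is affine. This proves the volume gap however heavy the tails of the target are.

**Limitations.** The argument does not estimate the size of the gap, and it does not decide whether equality can occur at an isolated level. It relies on elliptical symmetry of the target and spherical symmetry of the reference.

## A EXTENDED COMPARISON WITH EARLIER WORK

**The original proof.** Anonymous (2027) derives the theorem from a five-step rigidity lemma (Lemma 16 there). No result of that paper is used in our proofs. The two arguments compare as follows.

| Task | Original proof | Appendix B |
|---|---|---|
| Match directions | Optimality among couplings, integrability of the potentials, conditional cross-moment matrices, a trace bound and its equality case | Inequality (5) |
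| Match radii | HDR uniqueness and Tonelli's theorem over levels | HDR uniqueness at countably many levels |
| Exclude a nonlinear radial map | Alexandrov's theorem and approximate differentials | One mixed derivative |
| Obtain an interval | Continuity of truncated volumes of symmetric differences | No separate step |

**Transport between elliptical laws.** Cuesta-Albertos et al. (1993, Proposition 3.14) and del Barrio et al. (2026, Proposition 2.14) study optimality of the composition of a radial and a linear map. The latter, like Anonymous (2027), use symmetry of the Jacobian, and our Step 3 is the same observation. Both propositions concern one explicit map, so they do not exclude other maps with the same contours. Ansari & Rüschendorf (2026) reduce transport between square-integrable elliptical laws to transport between eigenspace radii. Zhang et al. (2026) show that a suitable Mahalanobis cost, in place of the Euclidean one, does produce the HDRs of an elliptical law.

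**Classical ingredients.** Identity (4) is the usual proof of the bathtub principle (Lieb & Loss, 2001, Theorem 1.14). On a fixed sphere, inequality (5) is the descent estimate for one step of the difference-of-convex algorithm (Pham Dinh & Le Thi, 1997). It is standard in ergodic theory that a function which never decreases under a probability-preserving map is invariant, and Beiglböck (2015) used ergodic ideas to prove optimality of transport plans. Our contribution is the choice of $\Phi$, which lets these last two facts settle the rigidity on all spheres at once.

## B PROOF OF THE VOLUME GAP

**Setting.** Translating the target and applying one orthogonal change of coordinates to both spaces preserves volumes, the reference law, and gradients of convex functions. We may therefore assume

$$m=0,\qquad A:=\Sigma^{1/2}=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ne\lambda_2 .$$

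The convex set $\{\varphi<\infty\}$ has full Lebesgue measure, so it is all of $\mathbb R^d$. In particular, $\varphi$ is locally Lipschitz.

Let $U\sim\mu_U$, $Y:=\nabla\varphi(U)\sim\mu$ and $Z:=A^{-1}Y$. The density of $Z$ is proportional to $g(\|z\|^2)$. Let $G$ and $F$ be the distribution functions of $\|U\|$ and $\|Z\|$. Their derivatives

$$G'(r)\propto r^{d-1}e^{-r^2/2},\qquad F'(t)\propto t^{d-1}g(t^2)$$

are continuous and positive on $(0,\infty)$. Hence $a:=F^{-1}\circ G$ is an increasing $C^1$-diffeomorphism of $(0,\infty)$. Put

$$k(r):=\frac{a(r)}r,\qquad V:=a^{-1}(\|Z\|)\,\frac{Z}{\|Z\|}.$$

The vector $V$ is spherically symmetric because $Z$ is, and $\mathbb P(\|V\|\le r)=F(a(r))=G(r)$. Also $Z=k(\|V\|)V$. Thus

$$V\sim\mu_U,\qquad \nabla\varphi(U)=k(\|V\|)\,AV\quad\text{a.s.}\tag{3}$$

At coverage $1-\alpha=G(r)$, the Brenier region and the HDR are

$$\mathcal C_r:=\{y:\|Q^{-1}(y)\|\le r\},\qquad H_r:=\{y:\|A^{-1}y\|\le a(r)\}.$$

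Almost surely, $Y\in\mathcal C_r$ if and only if $\|U\|\le r$, and $Y\in H_r$ if and only if $\|V\|\le r$. Both sets have $\mu$-mass $G(r)$.

*Proof of Theorem 1.* Suppose that the conclusion fails. Since $r\mapsto1-G(r)$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$, the radii with $\mathrm{Vol}(\mathcal C_r)\le\mathrm{Vol}(H_r)$ are dense in $(0,\infty)$. Choose a countable dense set $D$ of such radii.

*Step 1: $\|V\|=\|U\|$.* Fix $r\in D$ and write $H_r=\{f\ge\tau\}$ with $\tau>0$. The two regions have finite volume and equal mass, so

$$\int_{\mathcal C_r\triangle H_r}|f-\tau|=\int(\mathbb 1_{H_r}-\mathbb 1_{\mathcal C_r})(f-\tau)=\tau\big(\mathrm{Vol}(\mathcal C_r)-\mathrm{Vol}(H_r)\big)\le0.\tag{4}$$

Since $\{f=\tau\}=\partial H_r$ is Lebesgue-null, so is $\mathcal C_r\triangle H_r$. Therefore, almost surely,

$$\|U\|\le r\iff\|V\|\le r\qquad\text{for all }r\in D.$$

As $D$ is dense, $\|V\|=\|U\|$ a.s.

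*Step 2: $V=U$.* For $u\ne0$ define

$$\Phi(u):=\varphi(u)-\tfrac12k(\|u\|)\,u^\top Au,$$

and let $\kappa:=k(\|U\|)=k(\|V\|)>0$. Convexity and (3) give

$$\varphi(V)-\varphi(U)\ge\nabla\varphi(U)^\top(V-U)=\kappa\,V^\top A(V-U).$$

Hence, almost surely,

$$\begin{aligned}\Phi(V)-\Phi(U)&\ge\kappa\Big(V^\top A(V-U)-\tfrac12V^\top AV+\tfrac12U^\top AU\Big)\\&=\tfrac\kappa2\,(V-U)^\top A(V-U)\ \ge\ 0.\end{aligned}\tag{5}$$

The bounded random variable $\arctan\Phi(V)-\arctan\Phi(U)$ is thus nonnegative. Its mean is zero, because $U$ and $V$ have the same law. So $\Phi(V)=\Phi(U)$ a.s. Since $A$ is positive definite, (5) yields $V=U$ a.s.

*Step 3: the target is Gaussian.* By (3) and Step 2, $\nabla\varphi(u)=k(\|u\|)Au$ for Lebesgue-a.e. $u$. As $\varphi$ is locally Lipschitz, this also holds in the sense of distributions, where partial derivatives commute. The right-hand side is $C^1$ away from the origin, so for every $u\ne0$,

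$$0=\partial_2\big(k(\|u\|)\lambda_1u_1\big)-\partial_1\big(k(\|u\|)\lambda_2u_2\big)=(\lambda_1-\lambda_2)\,\frac{u_1u_2}{\|u\|}\,k'(\|u\|).\tag{6}$$

Every centered sphere contains a point with $u_1u_2\ne0$. Hence $k'\equiv0$, and $k$ equals a constant $c>0$. Then $Z=cV\sim\mathcal N(0,c^2\mathrm I_d)$. Comparing continuous densities gives $g(s)\propto e^{-s/(2c^2)}$, contrary to the hypothesis. □

## C THE LOCAL FORM AND OTHER REFERENCES

*Proof of Proposition 3.* Under **A**2, $\mu_U$ has a density that is positive on the punctured open ball of radius $R$. Thus $\varphi$ is finite and locally Lipschitz on the open ball. The setting of Appendix B carries over, with $a=F^{-1}\circ G$ now mapping $(0,R)$ onto $(0,\infty)$. In particular, (3) holds.

Take a countable set $D$, dense in $J$, of radii at which (1) fails. By (4), almost surely, $\|U\|\le r\iff\|V\|\le r$ for all $r\in D$. If the two norms differed and one of them lay in $J$, a point of $D$ would lie strictly between them. So, almost surely, either $\|U\|=\|V\|\in J$ or neither norm lies in $J$.

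Set $\Phi_J(u):=\Phi(u)$ if $\|u\|\in J$, and $\Phi_J(u):=0$ otherwise. The difference $\Phi_J(V)-\Phi_J(U)$ satisfies (5) in the first case and is zero in the second. The arctangent argument of Step 2 shows that it vanishes a.s., so $V=U$ a.s. on the event $\{\|U\|\in J\}$.

Consequently $\nabla\varphi(u)=k(\|u\|)Au$ a.e. on the open shell $\{u:\|u\|\in J\}$. Applying (6) on this shell shows that $k$ equals a constant $c>0$ on $J$. Thus $F(cr)=G(r)$ on $J$, and differentiating gives (2). □

*Proof of Corollary 4.* All three references satisfy **A**2. By Proposition 3, if (2) is impossible on $J$, then (1) holds for all radii in some nonempty open subinterval of $J$.

(i) Here $r^{1-d}G'(r)\propto e^{-r^2/2}$, so (2) would make $\log g$ affine on an interval. Every $J$ therefore contains an open interval with a gap. The union of these intervals is open and dense, and so is its image in $(0,1)$ under $r\mapsto1-G(r)$.

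(ii) Here $G(r)=(r/R)^d$, so (2) would make $g$ constant on an interval, contradicting strict decrease. We conclude as in (i).

(iii) Here $G(r)=r/R$. With $J=(0,R)$, equation (2) would give $g(c^2r^2)\propto r^{1-d}$. This is unbounded as $r\downarrow0$, whereas $g\le g(0)$. □
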